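\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\tr}{tr}

\title{Simple Load Balancing for Vector Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study load balancing on $n$ nodes for indivisible jobs that are vectors in
$\R^d$. The nodes know a number $R$ such that every set of jobs can be split
into two bundles whose sums are within Euclidean distance $R$. In each time
step two nodes meet. If their loads differ by more than $9R$, they form such a
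split. In either case, a fair coin decides who gets which bundle. We prove
that, with high probability, every load comes within $19R$ of the average and
stays there. This holds for every sequence of meetings that is independent of
the coins, and it takes the time needed for divisible load plus a constant
number of mixing times. The constants depend neither on $n$, nor on $d$, nor on
the network, and deviation $\Omega(R)$ is unavoidable in general. In contrast,
always choosing a most even split, with ties broken at random, can leave
deviation $\Omega(R\log\log n)$ on the complete graph in dimension four.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider $n$ identical nodes that hold indivisible jobs. Each job is a
vector in $\R^d$, which may list its demands for processor time, memory, and
bandwidth. The load of a node is the sum of its jobs. The objective is to bring
all loads close to the average by letting two nodes at a time exchange jobs.
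For identical tokens on the complete graph, Berenbrink, Friedetzky, Kaaser, and
Kling~\cite{BFKK} showed that the obvious process suffices. If random pairs
split their tokens evenly, then after $O(n\log n+n\log\Delta)$ steps every load
is within one of the rounded average, where $\Delta$ is the initial imbalance.
Up to a constant, $n$ nodes thus reach the accuracy that two nodes can reach.
We show that this principle holds for vector jobs and on arbitrary networks,
but that it fails for the obvious process.

The accuracy that two nodes can guarantee is the \emph{hereditary discrepancy}:
the least $R$ such that every set of jobs splits into two bundles whose loads
are within Euclidean distance $R$. Suppose that random pairs always choose a
most even split, breaking ties at random. We give an instance in $\R^4$ on
which some load is then at distance $\Omega(R\log\log n)$ from the average,
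even after $n\,\mathrm{polylog}\,n$ steps (Theorem~\ref{thm:greedy}).

Our main result concerns a lazier process. Two nodes form new bundles only if
their loads differ by more than $9R$, and they always assign the two bundles by
a coin toss. With high probability, this brings all loads within $19R$ of the
average (Theorem~\ref{thm:main}). The sequence of meetings is arbitrary, as
long as it does not depend on the coins. The time needed is that for divisible
load plus a constant number of mixing times. For independent, identically
distributed matchings with spectral gap $\lambda$, this is
$O((\log n+\log(1+\Delta/R))/\lambda)$ rounds. In dimension one no laziness is
needed, and the same analysis gives the essentially optimal deviation
$(1+\varepsilon)w_{\max}$ for jobs of weight at most $w_{\max}$
(Theorem~\ref{thm:scalar}).

The lazy process needs no memory and no knowledge of $n$, the network, or the
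average. It does need a common upper bound on the hereditary discrepancy. It
may also move whole bundles in one step, and we do not bound the number of
migrations. The constant in our time bound is very large.

\paragraph{Related Work}
We restrict attention to balancing over matchings. Most results concern
identical tokens. Rabani, Sinclair, and Wanka~\cite{RSW} bounded the distance
between the discrete process and the continuous one, in which load is
divisible. Sauerwald and Sun~\cite{SS} proved that randomized rounding achieves
a constant load difference within the spectral time bound for random matchings
on regular graphs. For arbitrary graphs they obtained $O(\log^\varepsilon n)$
within a constant factor of the time that the continuous process needs to reach
accuracy $n^{-2}$. Berenbrink et al.~\cite{BEFHKKS} reached load difference $3$
on all graphs within the spectral bound.

Less is known for jobs with scalar weights. Demirel and Sbalzarini~\cite{DS}
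carried a martingale bound of~\cite{SS} over to this case, which gives
$O(w_{\max}\sqrt{\log n})$. Akbari, Berenbrink, and Sauerwald~\cite{ABS} let
the nodes simulate and imitate the continuous process. Their maximum load
exceeds the average by $O(w_{\max})$ times the maximum degree. For vectors, the
natural benchmark comes from discrepancy theory. Doerr and Srivastav~\cite{DoS}
showed for set systems that a centralized recursion balances any number of
parts up to a constant times the two-part hereditary discrepancy. We know of no
published bound for a memoryless process with weighted or vector jobs on
general networks that is independent of both $n$ and the network.

The constant bounds for tokens rely on the order of the loads: the maximum
never increases, and in~\cite{BFKK,BEFHKKS} neither does the height of a token.
Vectors have no such order. Two nodes with the jobs $(1,0)$ and $(0,1)$ may end
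up with the loads $(1,1)$ and $(0,0)$, which is an equally even split outside
the convex hull of the old loads. We keep the three-phase plan of~\cite{BFKK}
and the idea, from~\cite{BFKK,SS,BEFHKKS}, of following a single object through
the network. Our Lemma~\ref{lem:divergence} is a bilinear form of the bound on
the local $2$-divergence in~\cite{SS}. We also use the standard devices of Doob
conditioning and size-biasing. The main new ingredient is
Lemma~\ref{lem:marker}, which says that not even an adversary can follow a
chain of bundles that stays far from the average.

\subsection{Model and Notation}\label{sec:model}

An instance is a finite multiset of vectors in $\R^d$, called \emph{jobs},
distributed arbitrarily among $n$ nodes. A \emph{bundle} is a possibly empty
set of jobs, and its \emph{load} is their sum. We write $\ell_v(t)$ for the
load of node $v$ after step $t$, $\mu$ for the average load, and $\norm{\cdot}$
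for the Euclidean norm. The \emph{deviation} at time $t$ is
$\max_v\norm{\ell_v(t)-\mu}$, and $\Delta$ is the initial deviation. The
\emph{gap} of two bundles is the distance between their loads. Throughout,
$R>0$ is a number such that every set of jobs can be split into two bundles
with gap at most $R$.

A \emph{schedule} is a fixed sequence of pairs $\{u_t,v_t\}$ of distinct nodes.
Step $t$ consists of two actions.
\begin{enumerate}
\item A \emph{rule} splits the jobs of $u_t$ and $v_t$ into two bundles.
\item A fresh fair coin decides which of the two nodes gets which bundle.
\end{enumerate}
The rule may depend on the history and on its own randomness, but not on the
current or future coins. It is \emph{$L$-balancing} if the new gap is always at
most $L$ and at most the old gap. The \emph{lazy rule} keeps the two old
bundles if their gap is at most $9R$, and otherwise chooses any split with gap
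at most $R$. It is $9R$-balancing. A round in which all pairs of a matching act
in parallel is treated as a sequence of steps. A random schedule that is
independent of the process is treated by conditioning on it.

The \emph{continuous process} starts from $\xi(0)=\ell(0)$ and replaces the
loads of $u_t$ and $v_t$ by their mean. Let $M_t$ be the $n\times n$ matrix of
this operation. A \emph{point} is a pair $z=(t,v)$ of a time $t(z)=t$ and a
node. We write $\ell(z)=\ell_v(t)$ and $\xi(z)=\xi_v(t)$, and we define
\[
 P\bigl((s,u),(t,v)\bigr)=(M_{s+1}\cdots M_t)_{u,v}\quad\text{for }s\le t,
\]
and $P((s,u),(t,v))=0$ for $s>t$. The interval $(s,t]$ is \emph{mixing} if all
entries of $M_{s+1}\cdots M_t$ are within $n^{-2}$ of $1/n$. The deviation of
the continuous process never increases. Over a mixing interval it shrinks by a
factor of at least $n$, because
$\xi_v(t)-\mu=\sum_u\bigl(P((s,u),(t,v))-1/n\bigr)(\xi_u(s)-\mu)$.

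\emph{With high probability} (w.h.p.) means with probability at least
$1-n^{-a}$ for any fixed $a>0$ and all large $n$. Hidden constants may depend
on $a$.

\section{Analysis}\label{sec:analysis}

The analysis has three phases. In Phase~1 a quadratic potential shows that the
deviation is polynomial in $n$ once the continuous process has converged. In
Phase~2 we put a marker on one bundle and show that, during a mixing interval,
it very likely visits a load close to the average. Both phases work for every
$L$-balancing rule. In Phase~3 we define an excess that the lazy rule never
increases, and we let the marker follow a random unit of it. This yields our
main result.

\begin{theorem}\label{thm:main}
For every $a>0$ there is a constant $C$ such that the following holds for all
$n\ge C$, all $d$, all instances, and all schedules. Let $T_0$ be a time at
which the continuous process has deviation at most $R$, and let $(T_0,T]$
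contain $C$ disjoint mixing intervals. Then, under the lazy rule, with
probability at least $1-n^{-a}$ the deviation is at most $19R$ at all times
$t\ge T$.
\end{theorem}

\begin{corollary}\label{cor:random}
Suppose that the rounds use independent, identically distributed matchings, and
that the expected averaging matrix of a round has second largest eigenvalue
$1-\lambda<1$. Under the lazy rule, w.h.p.\ the deviation is at most $19R$ from
round $O((\log n+\log(1+\Delta/R))/\lambda)$ on. For one uniformly random pair
per step, this is $O(n\log n+n\log(1+\Delta/R))$ steps.
\end{corollary}

For scalar weights every balancing rule works, with a sharper constant.

\begin{theorem}\label{thm:scalar}
For all $a,\varepsilon>0$ there is a constant $C$ such that the following holds
for $d=1$, all $n\ge C$, all instances, all schedules, and every $L$-balancing
rule. Let $T_0$ be a time at which the continuous process has deviation at most
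$L$, and let $(T_0,T]$ contain $C$ disjoint mixing intervals. Then with
probability at least $1-n^{-a}$ the deviation is at most $(1+\varepsilon)L$ at
all times $t\ge T$.
\end{theorem}

For weights in $[0,w_{\max}]$ we may take $L=w_{\max}$: place the jobs one by
one into the lighter bundle, and keep the old split if it is better. A single
job shows that deviation $(1-1/n)w_{\max}$ can be unavoidable.

If all jobs have Euclidean norm at most $w$, we may take $R=\sqrt d\,w$. This
is a classical rounding argument (cf.~\cite{BG}). Given jobs $x_j$, take a
vertex of the polytope of all coefficients $c_j\in[-1,1]$ with
$\sum_jc_jx_j=0$. At most $d$ coefficients differ from $\pm1$. Rounding them
independently and without bias to $\pm1$ gives a split of expected squared gap
at most $dw^2$. So Theorem~\ref{thm:main} gives deviation $19\sqrt d\,w$. Every
norm on $\R^d$ is within a factor $\sqrt d$ of some Euclidean norm~\cite{John}.
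Running the lazy rule in that Euclidean norm, we get deviation $19dw$ in an
arbitrary norm, for jobs of norm at most $w$.

These bounds are tight up to the constant in the worst case. Take
$\lfloor n/2\rfloor$ copies of each of the $d$ unit vectors, so that we may
take $R=\sqrt d$. Every allocation then has Euclidean deviation at least $R/3$
and $\ell_1$-deviation at least $d/3$.

From now on we subtract $\mu$ from all loads, so that the average is $0$.

\subsection{Phase 1: A Polynomial Bound}\label{sec:phase1}

Fix an $L$-balancing rule. Let $g_s$ be the load of the first new bundle in
step $s$ minus the load of the second, so that $\norm{g_s}\le L$. Let
$\sigma_s=1$ if $u_s$ gets the first bundle, and $\sigma_s=-1$ otherwise. Step
$s$ averages the two loads and then adds $\sigma_sg_s/2$ at $u_s$ and
$-\sigma_sg_s/2$ at $v_s$. By linearity, every point $z$ satisfies
\begin{equation}\label{eq:decomp}
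 \ell(z)=\xi(z)+\sum_{s\ge1}\sigma_sD_s(z)\,g_s,
 \qquad
 D_s(z)=\frac{P((s,u_s),z)-P((s,v_s),z)}{2}.
\end{equation}
Note that $D_s(z)=0$ for $s>t(z)$. Let $\pi_s(z)\in\R^n$ be the vector with
entries $P((s,v),z)$.

\begin{lemma}\label{lem:divergence}
For points $z,z'$ with $t(z)\le t(z')$ we have
\[
 2\sum_{s\ge1}D_s(z)D_s(z')=P(z,z')-\langle\pi_0(z),\pi_0(z')\rangle .
\]
\end{lemma}
\begin{proof}
For $s\le t(z)$ we have $\pi_{s-1}(z)=M_s\pi_s(z)$, and likewise for $z'$. The
identity $xx'+yy'-(x+y)(x'+y')/2=(x-y)(x'-y')/2$ gives
\[
 \langle\pi_s(z),\pi_s(z')\rangle-\langle\pi_{s-1}(z),\pi_{s-1}(z')\rangle
 =2D_s(z)D_s(z').
\]
Sum over $1\le s\le t(z)$. At $s=t(z)$ the inner product equals $P(z,z')$.
\end{proof}

We use the potential $\Phi(t)=\sum_v\norm{\ell_v(t)}^2$. Two loads $m\pm h$
contribute $2\norm m^2+2\norm h^2$. A step preserves $m$ and does not increase
$\norm h$, so $\Phi$ never increases.

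\begin{lemma}\label{lem:phase1}
Suppose that the continuous process has deviation at most $L$ at time $T_0$,
and let $b\ge1$. With probability at least $1-2n^{1-2b}$ we have
$\Phi(T_0)\le n^{2b}L^2$. In this case the deviation is at most $n^bL$ at all
times $t\ge T_0$.
\end{lemma}
\begin{proof}
The terms of the sum in~\eqref{eq:decomp} are martingale differences. By
Lemma~\ref{lem:divergence}, $\E\norm{\ell(z)}^2\le\norm{\xi(z)}^2+L^2/2$. Hence
$\E\Phi(T_0)\le2nL^2$. The claim follows from Markov's inequality and the
monotonicity of $\Phi$.
\end{proof}

\subsection{Phase 2: Following a Marked Bundle}\label{sec:phase2}

A \emph{marker} starts on the bundle of a fixed node. We call a step
\emph{marked} if it involves the node of the marker. In such a step the marker
is attached to one of the two new bundles before the coin is tossed, and it
then moves with that bundle. The choice of the bundle is arbitrary, subject to
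the same restriction as the rule. Let $\Gamma_t$ be the point that the marker
occupies at time $t$. We write $z\in\Gamma$ if $\Gamma_{t(z)}=z$.

\begin{lemma}\label{lem:marker}
For every $\varepsilon>0$ there is $c>0$ such that the following holds for all
sufficiently large $n$, every $L$-balancing rule, and every marker. Suppose
that $(T',T]$ is mixing and that the continuous process has deviation at most
$L/n$ at time $T'$. Then each of the following statements holds with
probability at least $1-n^{-c}$.
\begin{enumerate}
\item[(a)] There is a time $t\le T$ with $\norm{\ell(\Gamma_t)}\le2L$.
\item[(b)] If $d=1$, there is a time $t\le T$ with
$\ell(\Gamma_t)\le(1+\varepsilon)L$.
\end{enumerate}
\end{lemma}

The proof takes up the rest of this phase. We select $\Theta(\log n)$ weakly
correlated checkpoints on the path of the marker. At these points we bound the
rounding errors of the unmarked steps (Lemma~\ref{lem:unmarked}) and of the
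marked steps (Lemmas~\ref{lem:one-epoch} and~\ref{lem:marked}). The marked
steps are the delicate part, since their coins also determine where the
checkpoints are.

We condition on all randomness other than the coins. In a marked step we call
the marked bundle the first one. We draw the coins of the marked steps from a
sequence $(\sigma'_s)$ and those of the other steps from an independent
sequence $(\sigma''_s)$. These conventions do not change the law of the
process. Let $\F_t$ be generated by both sequences up to time $t$. Then $g_s$
is $\F_{s-1}$-measurable. The path $\Gamma$ is a function of $\sigma'$ alone,
and it is a Markov chain with respect to $(\F_t)$ with transition probabilities
$P$. We split~\eqref{eq:decomp} as
\begin{equation}\label{eq:split}
 \ell(z)=\xi(z)+N(z)+W(z),
\end{equation}
where $N$ collects the unmarked steps and $W$ the marked ones.

Fix a point $\omega$ with $t(\omega)=T$, and let $r(z)=P(z,\omega)$. Since
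$(T',T]$ is mixing, $0<r(z)<2/n$ whenever $t(z)\le T'$. We write $\Pr_\omega$
and $\E_\omega$ for conditioning on $\Gamma_T=\omega$. It suffices to prove
Lemma~\ref{lem:marker} under each $\Pr_\omega$. For stopping times
$s\le t\le T$ and an $\F_t$-measurable $X$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
 \E_\omega[X\mid\F_s]=\E[X\,r(\Gamma_t)\mid\F_s]\,/\,r(\Gamma_s).
\end{equation}
In particular, $\Gamma$ remains a Markov chain with respect to $(\F_t)$ under
$\Pr_\omega$. We also have
\begin{equation}\label{eq:ratio}
 P(z,z')\,r(z')\le r(z)
 \qquad\text{and hence}\qquad
 r(\Gamma_t)\le2\,r(\Gamma_{t-1}).
\end{equation}

Let $0<\delta\le1/100$ be a constant. Choose a constant $\eta>0$ with
\[
 \eta+2\sqrt\eta\le\delta
 \qquad\text{and}\qquad
 3(2\eta)^{\delta/4}\le1/e .
\]
Put $B=4/\eta$, $k=\lfloor\ln n/(2\ln B)\rfloor$, and $\rho_j=B^{2(j-k)}$ for
$0\le j\le k$. Thus $\rho_0\ge1/n$ and $\rho_k=1$. Let $\alpha_0=0$. For
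$j\ge1$, let $\alpha_j$ be the first time $t$ with $r(\Gamma_t)\ge\rho_j$, or
$T$ if there is none. By~\eqref{eq:ratio},
\begin{equation}\label{eq:overshoot}
 r(\Gamma_t)<2\rho_j\qquad\text{for all }t\le\alpha_j .
\end{equation}
We call $(\alpha_{j-1},\alpha_j]$ the $j$-th \emph{epoch}.

Under $\Pr_\omega$ every level $\rho_j$ is reached, since $r(\omega)=1$. For
$1\le j\le k$, the \emph{checkpoint} $y_j$ is the last point of the path before
time $\alpha_j$ at which $r<\rho_j/B$. By~\eqref{eq:ratio}, it belongs to
\[
 S_j=\{z:\rho_j/(2B)\le r(z)<\rho_j/B\}.
\]
As $\rho_j/(2B)\ge2\rho_{j-1}\ge2/n$, the checkpoint $y_j$ lies in epoch $j$
and after time $T'$. For $i<j$, \eqref{eq:ratio} yields
\begin{equation}\label{eq:decay}
 P(z,z')\le4B^{1-2(j-i)}\le\eta^{j-i}
 \qquad\text{whenever }r(z)<2\rho_i\text{ and }z'\in S_j .
\end{equation}

\begin{lemma}\label{lem:unmarked}
With $\Pr_\omega$-probability at least $1-e^{-k/500}$ we have
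$\sum_{j=1}^k\norm{N(y_j)}^2\le0.64\,L^2k$. If $d=1$, then with
$\Pr_\omega$-probability at least $1-e^{-\delta^2k/2}$ we have
$\sum_{j=1}^kN(y_j)\le\delta Lk$.
\end{lemma}
\begin{proof}
We first bound the correlations between the checkpoints and then use an
exponential supermartingale. Condition on a sequence $\sigma'$ for which
$\Gamma_T=\omega$. This fixes the marked steps and the checkpoints, while the
coins $\sigma''_s$ remain independent and fair. For $s\le T$, let
$x_s=(D_s(y_j))_{j=1}^k\in\R^k$ if step $s$ is unmarked, and $x_s=0$ otherwise.

Let $A$ be the symmetric matrix with $A_{ij}=P(y_i,y_j)$ for $i\le j$.
By~\eqref{eq:decay}, its row sums are at most $1+2\eta/(1-\eta)\le1.1$. The
inner products in Lemma~\ref{lem:divergence} form a positive semidefinite
matrix, and so does the contribution of the marked steps. Therefore
\begin{equation}\label{eq:gram}
 \sum_sx_sx_s^\top\preceq\tfrac12A\preceq0.55\,I .
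\end{equation}
If $d=1$, then $\sum_jN(y_j)/L$ is a sum of martingale differences bounded by
$|\langle x_s,\mathbf 1\rangle|$. The squares of these bounds sum to at most
$0.55k$, so Azuma's inequality gives the second claim.

For the first claim, define
\[
 Z_t=\frac1L\sum_{s\le t}\sigma''_sx_sg_s^\top,\qquad
 H_t=\Bigl(20I-2\sum_{t<s\le T}x_sx_s^\top\Bigr)^{-1},\qquad
 Q_t=\tr(Z_t^\top H_tZ_t).
\]
Then $Q_0=0$ and $Q_T=\sum_j\norm{N(y_j)}^2/(20L^2)$. By~\eqref{eq:gram}, we
have $0\prec H_t\preceq I/18.9$. The Sherman--Morrison formula gives
\[
 H_{t-1}=H_t+\frac{2H_tx_tx_t^\top H_t}{1-2x_t^\top H_tx_t}
 \succeq H_t+2H_tx_tx_t^\top H_t .
\]
Since $\norm{g_t}\le L$,
\[
 Q_t\le\tr(Z_{t-1}^\top H_tZ_{t-1})
      +2\sigma''_t\,x_t^\top H_tZ_{t-1}g_t/L+x_t^\top H_tx_t .
\]
We average over $\sigma''_t$ and use $\cosh(2u)\le e^{2u^2}$. The conditional
expectation of $e^{Q_t}$ given the earlier coins is then at most
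\[
 \exp\Bigl(\tr(Z_{t-1}^\top H_tZ_{t-1})
   +2\norm{Z_{t-1}^\top H_tx_t}^2+x_t^\top H_tx_t\Bigr)
 \le\exp\bigl(Q_{t-1}+\norm{x_t}^2/18.9\bigr).
\]
Taking traces in~\eqref{eq:gram} gives $\sum_t\norm{x_t}^2\le0.55k$, so
$e^{Q_T}$ has expectation at most $e^{0.03k}$. By Markov's inequality, $Q_T$
exceeds $0.032k$ with probability at most $e^{-k/500}$.
\end{proof}

We turn to the marked steps. Let $W_i(z)$ be the part of $W(z)$ that comes from
steps in epoch $i$, so that $W(y_j)=\sum_{i\le j}W_i(y_j)$. The random variable
$V_{ij}=\norm{W_i(y_j)}/L$ is determined at time $\alpha_j$.

\begin{lemma}\label{lem:one-epoch}
For $1\le i\le j\le k$ we have
$\E_\omega[V_{ij}^2\mid\F_{\alpha_{i-1}}]\le(1+\eta)\,\eta^{2(j-i)}$.
\end{lemma}
\begin{proof}
The idea is that $W_i(z)$ is a martingale transform of the probability that the
marker visits $z$. We use this for a fixed point $z$ and then sum over the
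possible values of $y_j$.

Fix a history up to time $s_0=\alpha_{i-1}$ that has positive
$\Pr_\omega$-probability. All probabilities in this proof are conditional on
it. Put $\theta=\eta^{j-i}$ and fix $z\in S_j$ with $t(z)>s_0$. For the moment
we do not condition on the endpoint. The process
\[
 p_s=\Pr[z\in\Gamma\mid\F_s]=P(\Gamma_{\min\{s,t(z)\}},z)
\]
is a martingale. Its increment is $\sigma_sD_s(z)$ in a marked step and $0$
otherwise. Therefore
\[
 W_i(z)=\sum_{s_0<s\le\alpha_i}(p_s-p_{s-1})\,g_s .
\]
Orthogonality of martingale differences gives
$\E\norm{W_i(z)}^2\le L^2\,\E[p_{\alpha_i}^2]$. Moreover, we always have
$p_{\alpha_i}\le\theta$. This is trivial for $i=j$, and it follows
from~\eqref{eq:overshoot} and~\eqref{eq:decay} for $i<j$. Hence
\begin{equation}\label{eq:pointwise}
 \E\bigl[\ind{z\in\Gamma}\norm{W_i(z)}^2\bigr]
 =\E\bigl[p_{\alpha_i}\norm{W_i(z)}^2\bigr]
 \le\theta L^2\,\E[p_{\alpha_i}^2]
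 \le\theta^2L^2\,\Pr[z\in\Gamma].
\end{equation}
The vector $W_i(z)$ is determined at time $t(z)$. By~\eqref{eq:bayes}, passing
from $\Pr$ to $\Pr_\omega$ multiplies the first and the last expression
in~\eqref{eq:pointwise} by the same factor $r(z)/r(\Gamma_{s_0})$. So the
inequality between them also holds under $\Pr_\omega$.

Call a point $z\in S_j$ with $t(z)>s_0$ an \emph{exit} if the path visits $z$
and then reaches $r\ge\rho_j$ before it visits another point with $r<\rho_j/B$.
The checkpoint $y_j$ is an exit. By the Markov property, there is a number
$f(z)$ with
$\Pr_\omega[z\text{ is an exit}\mid\F_{t(z)}]=f(z)\ind{z\in\Gamma}$. Summing
over all $z\in S_j$ with $t(z)>s_0$, we obtain
\[
 \E_\omega\norm{W_i(y_j)}^2
 \le\sum_zf(z)\,\E_\omega\bigl[\ind{z\in\Gamma}\norm{W_i(z)}^2\bigr]
 \le\theta^2L^2\sum_zf(z)\,\Pr_\omega[z\in\Gamma].
\]
The last sum is the expected number of exits. Between two exits, $r$ has to
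reach $\rho_j$ and then fall below $\rho_j/B$. By~\eqref{eq:bayes}, applied at
the time of the fall, each such fall has conditional $\Pr_\omega$-probability
at most $1/B$. The expected number of exits is thus at most
$1/(1-1/B)\le1+\eta$.
\end{proof}

\begin{lemma}\label{lem:marked}
With $\Pr_\omega$-probability at least $1-e^{-k}-e^{-\delta^2\eta k/2}$ there
is a set $J\subseteq\{1,\dots,k\}$ with $|J|\ge(1-\delta)k$ and
$\sum_{j\in J}\norm{W(y_j)}\le(1+2\delta)Lk$.
\end{lemma}
\begin{proof}
We discard the checkpoints at which some epoch has an unusually large effect.
Call the integer interval $[i,j]$ \emph{bad} if $i<j$ and
$V_{ij}>\eta^{(j-i)/2}$, or if $i=j$ and $V_{jj}>\eta^{-1/2}$. By
Lemma~\ref{lem:one-epoch} and Markov's inequality, the probability of this
given $\F_{\alpha_{i-1}}$ is at most $2\eta^{j-i}$ or $2\eta$, respectively.
Both bounds are at most $(2\eta)^{(j-i+1)/2}$. Whether $[i,j]$ is bad is
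determined at time $\alpha_j$. Hence the members of a fixed family of disjoint
intervals that covers $m$ indices are all bad with probability at most
$(2\eta)^{m/2}$.

Suppose that the bad intervals cover more than $\delta k$ indices. Take a
minimal subfamily with the same union and order it from left to right. The
odd-numbered intervals are pairwise disjoint, and so are the even-numbered
ones. One of these two families covers more than $\delta k/2$ indices. There
are at most $3^k$ families of disjoint intervals, since each index is
uncovered, starts an interval, or continues one. So this case has probability
at most $3^k(2\eta)^{\delta k/4}\le e^{-k}$.

Let $J$ be the set of indices that lie in no bad interval, and put
$U_j=\min\{V_{jj},\eta^{-1/2}\}$. For $j\in J$ we have
\[
 \norm{W(y_j)}/L\le U_j+\sum_{i<j}\eta^{(j-i)/2}\le U_j+2\sqrt\eta .
\]
Lemma~\ref{lem:one-epoch} gives
$\E_\omega[U_j\mid\F_{\alpha_{j-1}}]\le1+\eta$. By Azuma's inequality,
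$\sum_{j=1}^kU_j\le(1+\eta+\delta)k$ with probability at least
$1-e^{-\delta^2\eta k/2}$. The claim follows from $\eta+2\sqrt\eta\le\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:marker}]
Since $k=\Theta(\log n)$, the conclusions of Lemmas~\ref{lem:unmarked}
and~\ref{lem:marked} hold together with probability at least $1-n^{-c}$, where
$c>0$ depends only on $\delta$. Assume that they do. All checkpoints lie after
time $T'$, so $\norm{\xi(y_j)}\le L/n\le\delta L$. By Cauchy--Schwarz,
$\sum_j\norm{N(y_j)}\le0.8Lk$. Averaging~\eqref{eq:split} over $J$ gives
\[
 \min_{j\in J}\norm{\ell(y_j)}\le\delta L+\frac{1.8+2\delta}{1-\delta}\,L\le2L,
\]
which is~(a). For $d=1$, Cauchy--Schwarz also gives
$\sum_{j\notin J}|N(y_j)|\le\sqrt\delta\,Lk$, and thus
$\sum_{j\in J}N(y_j)\le(\delta+\sqrt\delta)Lk$. Therefore
\[
 \min_{j\in J}\ell(y_j)\le\delta L+\frac{1+3\delta+\sqrt\delta}{1-\delta}\,L .
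\]
This is at most $(1+\varepsilon)L$ if $\delta$ is small enough, which
proves~(b).
\end{proof}

\subsection{Phase 3: Removing the Excess}\label{sec:phase3}

Let $\varphi\colon\R^d\to[0,\infty)$. We call $\varphi(x)$ the \emph{excess} of
a load $x$, and $\Psi(t)=\sum_v\varphi(\ell_v(t))$ the \emph{total excess}. The
next lemma is the only place where we use laziness.

\begin{lemma}\label{lem:lazy}
Let $\varphi(x)=\max\{\norm x^2-(18R)^2,0\}$. Under the lazy rule, the total
excess never increases.
\end{lemma}
\begin{proof}
Only steps that form new bundles matter. In such a step the old loads are
$m\pm h$ with $\norm h>4.5R$, and the new loads are $m\pm h'$ with
$\norm{h'}\le R/2$. If neither new load has positive excess, there is nothing
to show. If both do, their excesses sum to
\[
 2\norm m^2+2\norm{h'}^2-2(18R)^2\le2\norm m^2+2\norm h^2-2(18R)^2
 \le\varphi(m+h)+\varphi(m-h).
\]
In the remaining case we may assume that only $m+h'$ has positive excess. Then
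$\norm{m-h'}\le18R$, so $\norm m\le18.5R$. It follows that
\[
 \norm{m+h'}^2\le\norm m^2+18.75R^2\le\norm m^2+\norm h^2
 \le\max\{\norm{m+h}^2,\norm{m-h}^2\}.
\]
So one of the old loads alone had excess at least $\varphi(m+h')$.
\end{proof}

\begin{lemma}\label{lem:phase3}
Let $\varepsilon$ and $c$ be as in Lemma~\ref{lem:marker}, let $n$ be
sufficiently large, and let $b$ and $K$ be positive integers. Consider an
$L$-balancing rule that never increases the total excess. Assume that
$\varphi(x)=0$ for all $\norm x\le2L$, or that $d=1$ and $\varphi(x)=0$ for all
$x\le(1+\varepsilon)L$. Condition on a history up to time $T_0$ with
$\Phi(T_0)\le n^{2b}L^2$. If $(T_0,T]$ contains $(b+2)K$ disjoint mixing
intervals, then $\E\Psi(T)\le n^{-cK}\Psi(T_0)$.
\end{lemma}
\begin{proof}
We let a marker follow a random unit of excess and show that this unit
disappears. We may assume $\Psi(T_0)>0$. At time $T_0$, place the marker on
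node $v$ with probability $\varphi(\ell_v(T_0))/\Psi(T_0)$ and declare it
\emph{alive}. Consider a marked step in which the marker is alive. Let $X$ be
the sum of the two old excesses, and let $X_1$ and $X_2$ be the excesses of the
new bundles, so that $X_1+X_2\le X$. Using independent randomness, attach the
marker to bundle $i$ with probability $X_i/X$. With the remaining probability
the marker dies, and from then on we attach it arbitrarily. These choices do
not use the coin of the step, so this is a marker in the sense of Phase~2.

Given the whole evolution of the bundles, induction on $t$ shows that the
marker is alive and on node $v$ at time $t$ with probability
$\varphi(\ell_v(t))/\Psi(T_0)$. Hence a living marker always sits on a bundle
of positive excess, and
\[
 \E\Psi(T)=\Psi(T_0)\cdot\Pr[\text{the marker is alive at time }T].
\]

Divide $(T_0,T]$ into $K$ blocks, each containing $b+2$ disjoint mixing
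intervals. At the start of a block, condition on the past and restart the
continuous process from the current loads. Its deviation is at most $n^bL$, and
after $b+1$ mixing intervals it is at most $L/n$. We apply
Lemma~\ref{lem:marker} to the next mixing interval. With probability at least
$1-n^{-c}$ the marker visits a bundle of excess zero, and then it is dead. So
it survives all $K$ blocks with probability at most $n^{-cK}$.
\end{proof}

It remains to combine the three phases.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $L=9R$ and $b=\lceil a\rceil+1$, and let $\varphi$ be as in
Lemma~\ref{lem:lazy}. By Lemma~\ref{lem:phase1}, with probability at least
$1-n^{-a}/2$ we have $\Psi(T_0)\le\Phi(T_0)\le81n^{2b}R^2$. Apply
Lemma~\ref{lem:phase3} with $\varepsilon=1$ and $K=\lceil(2b+a+1)/c\rceil$,
which is possible if $C\ge(b+2)K$. By Markov's inequality, $\Psi(T)>R^2$ has
conditional probability at most $81n^{-a-1}\le n^{-a}/2$. If $\Psi(T)\le R^2$,
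then Lemma~\ref{lem:lazy} gives $\norm{\ell_v(t)}^2\le(18R)^2+R^2\le(19R)^2$
for all $v$ and all $t\ge T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Let $\varphi(x)=\max\{x-(1+\varepsilon/2)L,0\}$. In every step the new loads
lie between the old ones and have the same sum. Since $\varphi$ is convex, the
total excess never increases. With $b=\lceil a\rceil+1$, the event of
Lemma~\ref{lem:phase1} has probability at least $1-n^{-a}/2$ and implies
$\Psi(T_0)\le n^{b+1}L$. Apply Lemma~\ref{lem:phase3} with $\varepsilon/2$ and
a large constant $K$. Then $\Psi(T)>\varepsilon L/2$ has conditional
probability at most $n^{-a}/4$. Otherwise all loads are at most
$(1+\varepsilon)L$ from time $T$ on. Negating all loads gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
The averaging matrix $M$ of a round is an orthogonal projection. For
$x\in\R^n$ with coordinate sum zero, we thus have
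$\E\norm{Mx}^2=x^\top\E[M]x\le(1-\lambda)\norm x^2$. After $\tau$ rounds, the
expected squared deviation of the continuous process is therefore at most
$n\Delta^2e^{-\lambda\tau}$. So w.h.p.\ its deviation is at most $R$ after
$O((\log n+\log(1+\Delta/R))/\lambda)$ rounds. Likewise, for a product of
$\tau$ rounds, the squared distances of the entries from $1/n$ have expected
sum at most $ne^{-\lambda\tau}$. So a fixed interval of $O(\log n/\lambda)$
rounds is mixing w.h.p. Now condition on the schedule and apply
Theorem~\ref{thm:main}. For a uniformly random pair, $\lambda=1/(n-1)$.
\end{proof}

\section{A Lower Bound for the Most Even Split}\label{sec:lower}

The \emph{greedy rule} considers all ordered pairs of loads that can be formed
from the jobs of the two nodes, and chooses uniformly at random among those of
minimal gap. It is $R$-balancing. For identical tokens it gives the process
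of~\cite{BFKK}, and for scalar weights it is covered by
Theorem~\ref{thm:scalar}. For vectors it can destroy a good balance.

\begin{theorem}\label{thm:greedy}
For every large $n$ there is an instance with $d=4$, $R=4$, and
$\Delta=\sqrt2$ that has the following property. Run the greedy rule with one
uniformly random pair per step, and fix a time $t$ with
$n\ln\ln n\le t\le ne^{\sqrt{\ln n}}$. Then w.h.p.\ the deviation at time $t$
is $\Omega(\log\log n)$.
\end{theorem}
\begin{proof}
We start with a few slightly unbalanced nodes that survive for a long time.
When two of them meet, they can produce a load farther out. Two such loads can
in turn produce one that is farther out still, and so on.

\emph{The instance.} Let $\Lambda$ be the lattice of all vectors in
$\mathbb Z^4$ with even coordinate sum. The jobs are copies of its basis
vectors
\[
 (2,0,0,0),\quad(1,1,0,0),\quad(1,0,1,0),\quad(1,0,0,1).
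\]
To split a set of jobs, pair up equal jobs and assign the at most four
remaining ones at random. The expected squared gap is at most $10$, so $R=4$ is
admissible. Let $\mu$ be $n$ times the sum of the basis vectors. For large $n$
and every $x\in\Lambda$ with $\norm x^2\le n$, the vector $\mu+x$ is a unique
nonnegative integer combination of the basis. As before, we subtract $\mu$ from
all loads.

The shortest nonzero vectors of $\Lambda$ are the $24$ \emph{roots}, which have
two entries $\pm1$ and two entries $0$. Let
$q=\lceil ne^{-2\sqrt{\ln n}}\rceil$. Initially each root is the load of $q$
nodes, and all other nodes have load $0$. The roots sum to zero, so $\mu$ is
indeed the average. At all times, $\Phi\le48q\le n$. Hence, among the lattice
pairs with the same sum as two current loads, all those of minimal gap can be
formed from the available jobs.

\emph{The roots survive.} For a root $x$, the shortest vectors of $x+2\Lambda$
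are $\pm x$. So a meeting of the loads $x$ and $0$ reproduces these loads, and
a root can disappear only when two nonzero loads meet. At most $\Phi/2\le24q$
loads are nonzero. The number of such meetings up to time $t$ is therefore
dominated by a binomial variable of mean $t(24q/n)^2=o(q)$. By a Chernoff
bound, w.h.p.\ each root is the load of at least $q/2$ nodes at all times up to
$t$.

\emph{An escaping sequence.} For integers $m\ge0$, define
\[
 z_{2m}=(m+1,m,0,1),\qquad z_{2m+1}=(m+2,m,0,0).
\]
Then $z_0$ is a root and $\norm{z_i}\ge i/2$. Let $G$ be the finite group of
linear isometries that preserve $\Lambda$, and let $O_i$ be the orbit of $z_i$
under $G$. We claim that for every $z\in O_{i+1}$ there are distinct
$x,y\in O_i$ whose meeting produces the load $z$ with probability $1/4$. By
symmetry we may take $z=z_{i+1}$. Define the unit vectors
\[
 (s,s')=
 \begin{cases}
  \bigl((0,0,0,1),\,(1,0,0,0)\bigr)&\text{if $i$ is even},\\[2pt]
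  \bigl(\tfrac12(1,-1,-1,-1),\,\tfrac12(1,1,-1,1)\bigr)&\text{if $i$ is odd}.
 \end{cases}
\]
In both cases $\langle z_i,s\rangle=1$ and $z_{i+1}=z_i-s+s'$. Also,
$2s\in\Lambda$, and $\langle x,s\rangle$ is an integer for all $x\in\Lambda$.
So the reflection $x\mapsto x-2\langle x,s\rangle s$ belongs to $G$, and
$z_i-2s\in O_i$. When $z_i$ meets $z_i-2s$, the candidate pairs are
$z_i-s\pm h$ with $h\in s+\Lambda$. This coset has exactly eight shortest
vectors, all of length one. For even $i$ they are the signed coordinate
vectors, and for odd $i$ they arise from $s$ by an even number of sign changes.
They include $\pm s'$, which proves the claim.

\emph{The escape.} Let $k=\lfloor(\ln\ln n)/4\rfloor$, and divide the last $kn$
steps up to time $t$ into $k$ stages of $n$ steps. Suppose that at the start of
a stage every point of $O_i$ is the load of at least $\beta_in$ nodes, where
$\beta_i\ge n^{-1/8}$. Fix $z\in O_{i+1}$, and $x$ and $y$ as in the claim. Let
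$Y$ count the pairs of nodes that start the stage with the loads $x$ and $y$,
meet each other exactly once, meet no other node during the stage, and produce
$z$. These pairs are disjoint, so at least $Y$ nodes end the stage with load
$z$. A given pair with the loads $x$ and $y$ is counted with probability at
least
\[
 n\binom n2^{-1}\Bigl(1-\frac4n\Bigr)^{n-1}\cdot\frac14=\Omega(1/n).
\]
Thus $\E Y\ge2\kappa\beta_i^2n$ for an absolute constant $\kappa\in(0,1)$.
Changing the random choices of one step changes $Y$ by at most $4$. By the
bounded differences inequality, $Y\ge\kappa\beta_i^2n$ except with probability
$e^{-\Omega(\beta_i^4n)}=e^{-\Omega(\sqrt n)}$.

We start with $\beta_0=q/(2n)$ and set $\beta_{i+1}=\kappa\beta_i^2$. For all
$i\le k$,
\[
 \beta_i\ge(\kappa\beta_0)^{2^i}\ge\exp\bigl(-O((\ln n)^{3/4})\bigr)\ge n^{-1/8}.
\]
We take a union bound over the $k$ stages and the at most $|G|$ points of each
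orbit. W.h.p., some node has a load in $O_k$ at time $t$, and so the deviation
is at least $k/2$.
\end{proof}

\end{document}
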